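# A short proof of a corrected subsampling theorem for signal-to-noise ratio statistics in nonparametric time series regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distribution of a signal-to-noise ratio (SNR) statistic is hard to estimate when the record is long and the noise is dependent. Giordano and Coretto proposed to smooth randomly chosen short blocks, and their main theorem asserts that the resulting subsampling distribution is consistent. We show that this assertion is false for every non-constant signal, and we identify what the method estimates instead. After a change to the estimator of signal power, we prove the asserted conclusion under the original assumptions and rates, for both short and long memory. The proof needs one moment bound and the asymptotic independence of two blocks. It uses no theory of bandwidth selection.

## 1 Introduction

An SNR measures how far a signal stands out from the noise in which it is recorded. For observations

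$$Y_i=s(i/n)+\varepsilon_i,\qquad i=1,\dots,n,$$

with smooth $s$ and centered stationary errors, put $\operatorname{dB}(x)=10\log_{10}x$ and

$$P_s=\int_0^1s^2(t)\,dt,\qquad \sigma^2=E\varepsilon_0^2,\qquad SNR=\operatorname{dB}(P_s/\sigma^2).$$

Giordano and Coretto (2020), henceforth GC, estimate this ratio on random blocks of $b=o(n)$ consecutive observations, building on Coretto and Giordano (2017). Their main result, Theorem 3, says that the block estimates, centered and scaled, reproduce the limit law of a full-sample estimate. We refer throughout to their arXiv text, which we have not compared with the journal version.

Our aim was a simpler proof of that theorem. **It cannot be proved as printed, because it is false.** A block near time $t$ sees the local power $s^2(t)$ instead of $P_s$, and the scaling magnifies the difference. We prove this in Theorem 2. In Theorem 3 we obtain the intended conclusion by changing only the numerator of the statistic. No assumption or rate is strengthened, and each subsample statistic still uses $O(b)$ observations. We know of no earlier correction.

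The argument of GC passes through an expansion of the mean integrated squared error, the optimality of a cross-validated bandwidth, several subsampling lemmas and a Hermite rank argument. We need none of these. A bound on lagged products of the errors controls all admissible bandwidths at once. After that, it is enough to look at two random blocks.

Subsampling goes back to Politis and Romano (1994). Under long memory it was studied by Hall, Jing and Lahiri (1998), Nordman and Lahiri (2005), Zhang et al. (2013) and Bai and Taqqu (2017), among others. We borrow two devices. The reduction to two draws is due to Hoeffding (1952); see Bücher and Kojadinovic (2019) for its use in resampling. Discarding remote innovations is a crude form of the coupling used by Zhang et al. (2013).

Section 2 lists the assumptions and Section 3 describes the procedures. Sections 4 and 5 treat smoothing and subsampling, and Section 6 concludes. The Appendix contains the proofs.

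## 2 Model and assumptions

We work under the hypotheses of GC.

**A1.** $s\in C^2[0,1]$.

**A2.** One of the following holds.

- (SRD) The errors are strictly stationary, centered and $\alpha$-mixing. For some $\delta>0$, $E|\varepsilon_0|^{4+2\delta}<\infty$ and $\sum_k\alpha(k)^{\delta/(2+\delta)}<\infty$.
- (LRD) $\varepsilon_i=\sum_{j\ge0}\psi_ja_{i-j}$, where the $a_i$ are i.i.d. and centered with $Ea_0^4<\infty$, and $\psi_j\sim C_1j^{-(1+\gamma_1)/2}$ with $C_1>0$ and $0<\gamma_1\le1$. The $a_i$ are normal if $\gamma_1\le1/2$.

The two normalizing sequences are as follows.

| Regime | $\Lambda_L$ | $\tau_L$ |
|---|---|---|
| SRD | $L$ | $L^{1/2}$ |
| LRD, $\gamma_1=1$ | $L/\log L$ | $L^{1/2}$ |
| LRD, $1/2<\gamma_1<1$ | $L^{\gamma_1}$ | $L^{1/2}$ |
| LRD, $\gamma_1=1/2$ | $L^{1/2}$ | $(L/\log L)^{1/2}$ |
| LRD, $\gamma_1<1/2$ | $L^{\gamma_1}$ | $L^{\gamma_1}$ |

**A3.** The kernel $\mathcal K$ is a symmetric, compactly supported density, Lipschitz of some order $\nu\in(0,1]$. The bandwidth used on $L$ observations satisfies $c_1\Lambda_L^{-1/5}\le h\le c_2\Lambda_L^{-1/5}$, for fixed $0<c_1<c_2$.

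Within this range, $h$ may be any measurable function of the data. This covers the cross-validated bandwidth of GC. Their assumption A4, which only tunes the cross-validation criterion, is not needed.

For sequences $x,x'$ write

$$\langle x,x'\rangle_p=\frac1p\sum_{j=1}^px_jx'_j,\qquad \|x\|_p^2=\langle x,x\rangle_p,\qquad \operatorname{var}_p(x)=\|x\|_p^2-\langle x,1\rangle_p^2 .$$

Like GC, we use the classical limit theorem for the sample variance of the true errors. Under A2,

$$\tau_p\{\operatorname{var}_p(\varepsilon)-\sigma^2\}\Rightarrow Z\qquad(p\to\infty).\tag{1}$$

Here $Z$ is centered normal, except for $\gamma_1<1/2$, when it has a modified Rosenblatt law. Under SRD this is the central limit theorem of Ibragimov (1962), applied to $\varepsilon_i^2$ and $\varepsilon_i$. For $\gamma_1<1$ it is Theorem 4 of Hosking (1996). The endpoint $\gamma_1=1$ is checked in the Appendix.

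We also keep the tacit conventions of GC that $P_s>0$, $\sigma^2>0$ and the law of $Z$ is continuous. The last one only excludes a normal limit with variance zero.

## 3 The procedure and its correction

A *window* of length $L$ consists of the indices $i_k=u+\lceil kd\rceil$, $1\le k\le L$, where $u\ge0$ is an integer, $d\ge1$ and $u+Ld\le n$. We use two kinds:

- the *block* starting at $t$, with $L=b$, $u=t-1$ and $d=1$;
- the *grid* of length $L$, with $u=0$ and $d=n/L$. For $L=n$ this is the whole sample.

On a window put $y_k=Y_{i_k}$, $f_k=s(i_k/n)$ and $z_k=\varepsilon_{i_k}$, and extend these sequences by zero outside $\{1,\dots,L\}$. The Priestley–Chao smoother and its total weights are

$$\hat s_j=\sum_{k=1}^LW_{k-j}y_k,\qquad \rho_j=\sum_{k=1}^LW_{k-j},\qquad\text{where } W_r=\frac1{Lh}\mathcal K\Big(\frac r{Lh}\Big).$$

Given a second length $\ell\le L$, define

$$\hat V=\operatorname{var}_\ell(y-\hat s),\qquad \hat U=\|\hat s\|_L^2,\qquad \tilde U=\|\hat s/\rho\|_L^2 .$$

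Products and quotients of sequences are termwise, so $\hat s/\rho$ is the Nadaraya–Watson smoother.

Write $\hat U_{b,t},\hat V_{b_1,t}$ for the values on the block starting at $t$, with $\ell=b_1$. Write $\hat U_L,\tilde U_L$ for the values on the grid of length $L$, and $\hat V_m$ for the value on the whole sample with $\ell=m$. The starting points $I_1,\dots,I_K$ are drawn uniformly without replacement from $\{1,\dots,n-b+1\}$, independently of the data. The rates are those of GC:

$$b_1,K\to\infty,\qquad b=o(n),\qquad b_1=o(b^{2/5}),\qquad m=o(n^{2/5}),\qquad b_1=o(m).\tag{2}$$

The original procedure uses $\widehat{SNR}=\operatorname{dB}(\hat U_n/\hat V_m)$, $\widehat{SNR}_t=\operatorname{dB}(\hat U_{b,t}/\hat V_{b_1,t})$ and

$$\mathbb Q_n(x)=\frac1K\sum_{i=1}^K\mathbb I\big\{\tau_{b_1}(\widehat{SNR}_{I_i}-\widehat{SNR})\le x\big\}.$$

**Statement GC** (Theorem 3 of GC). *Under A1–A4 and (2), $\sup_x|\mathbb Q_n(x)-\mathbb Q(x)|\to0$ in probability, where $\mathbb Q$ is the limit law of $\tau_m(\widehat{SNR}-SNR)$.*

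Our correction spreads the $b$ observations used for the numerator over the whole record, and normalizes their weights.

> **Algorithm 1.**
> 1. Compute $\tilde U_b$ once, on the grid of length $b$.
> 2. For each $t\in\{I_1,\dots,I_K\}$, compute $\hat V_{b_1,t}$ exactly as GC do.
> 3. Return the $K$ values $\widetilde{SNR}_t=\operatorname{dB}(\tilde U_b/\hat V_{b_1,t})$.

The matching full-sample statistic is $\widetilde{SNR}=\operatorname{dB}(\tilde U_n/\hat V_m)$, and

$$\tilde{\mathbb Q}_n(x)=\frac1K\sum_{i=1}^K\mathbb I\big\{\tau_{b_1}(\widetilde{SNR}_{I_i}-\widetilde{SNR})\le x\big\}.$$

We set $\operatorname{dB}(0)=-\infty$. Undefined expressions may be given any value, since for each draw they occur with probability tending to zero.

## 4 Signal reconstruction with an arbitrary bandwidth

One result covers blocks, grids and the whole sample.

**Theorem 1.** *Assume A1–A3. Along any sequence of windows with $\ell\to\infty$ and $\ell=o(L^{2/5})$:*

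*(a) $\tilde U=\|f\|_L^2+o_p(\tau_\ell^{-1})$;*

*(b) $\hat U=\|\rho f\|_L^2+o_p(\tau_\ell^{-1})$, and $\|\rho f\|_L^2=\|f\|_L^2+O(\Lambda_L^{-1/5}+L^{-4\nu/5})$;*

*(c) $\hat V=\operatorname{var}_\ell(z)+o_p(\tau_\ell^{-1})$.*

The sequence of windows is arbitrary, so the error probabilities tend to zero uniformly in the starting point of a block. The theorem therefore also applies to the block starting at $I_i$.

The two kinds of window differ in the signal power they contain. By A1,

$$\|f\|_L^2=\begin{cases}P_s+O(1/L)&\text{on a grid,}\\ s^2(t/n)+O(b/n)&\text{on the block starting at }t.\end{cases}\tag{3}$$

## 5 Limits of the Monte Carlo subsampling distributions

We begin with the original procedure. Let $\pi_-$ and $\pi_+$ be the Lebesgue measures of $\{s^2<P_s\}$ and $\{s^2>P_s\}$. Both are positive unless $s$ is constant.

**Theorem 2.** *Assume A1–A3 and (2), and let $\xi$ be uniform on $[0,1]$. The empirical law of the ratios $\hat U_{b,I_i}/\hat V_{b_1,I_i}$ converges weakly, in probability, to the law of $s^2(\xi)/\sigma^2$. For every real $x$,*

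$$\pi_--o_p(1)\le\mathbb Q_n(x)\le1-\pi_++o_p(1).\tag{4}$$

*Hence, for non-constant $s$, $\mathbb Q_n$ converges to no distribution function, and Statement GC is false.*

For example, take $s(t)=\sin2\pi t$, independent standard normal errors and the Epanechnikov kernel. Let $K=b=\lfloor n^{1/2}\rfloor$, $b_1=\lfloor n^{1/10}\rfloor$ and $m=\lfloor n^{1/3}\rfloor$. Then $\pi_\pm=1/2$, so $\mathbb Q_n(x)\to1/2$ in probability for every $x$.

**Remark 1.** The proof in GC fails at the term they call $S_3$, which equals $\tau_{b_1}\operatorname{dB}(s^2(I_i/n)/P_s)$. It is treated as negligible because the average of $s^2(i/n)-P_s$ over $i$ is small. That average is small only through cancellation.

**Remark 2.** No other way of smoothing a block can rescue the statement. Suppose it held for some statistic $T_t$ computed from block $t$ alone. Taking expectations shows that $\tau_{b_1}(T_{I_1}-\widehat{SNR})$ is tight, so $T_{I_1}\to SNR$ in probability. Now take two signals that agree on $[0,1/2]$ but have different powers, with the same errors and the same $I_1$. The two versions of $T_{I_1}$ have different limits, yet they coincide with probability at least $1/2-o(1)$. This is a contradiction.

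For the corrected procedure the whole conclusion holds. Put $\kappa=10/(\sigma^2\ln10)$, and from now on let $\mathbb Q$ be the distribution function of $-\kappa Z$.

**Theorem 3.** *Assume A1–A3 and (2). Then $\tau_m(\widetilde{SNR}-SNR)\Rightarrow\mathbb Q$, and*

$$\sup_x|\tilde{\mathbb Q}_n(x)-\mathbb Q(x)|\xrightarrow{p}0 .$$

Under short memory the original target $\widehat{SNR}$ can be kept for all the usual continuous kernels.

**Corollary 1.** *Assume in addition SRD and $\nu\ge1/4$. Then Theorem 3 also holds with $\hat U_n,\hat U_b$ in place of $\tilde U_n,\tilde U_b$. Moreover, Statement GC holds if and only if $s$ is constant.*

**Remark 3.** Under long memory the division by $\rho$ cannot be dropped. Let $\gamma_1<1/2$, $\nu=1$, $s(0)\ne0$ and $m=\lfloor n^{1/3}\rfloor$. Boundary bias then gives $\tau_m(\widehat{SNR}-SNR)\to-\infty$ in probability, as shown in the Appendix. So the limit law named in Statement GC need not exist.

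## 6 Concluding remarks

The original algorithm consistently estimates how the local ratio $s^2(t)/\sigma^2$ is distributed over the record. This can be a useful summary, but it is not the sampling distribution of an estimate of the global SNR. For that purpose the numerator must use observations outside the block, and under long memory its boundary bias must be reduced. Algorithm 1 does both at the cost of smoothing $b$ more points. We neither use nor establish Theorems 1 and 2 of GC.

## Appendix

The constant $C$ may change from line to line, but it does not depend on $n$, the window or the bandwidth. All lengths are taken sufficiently large. For weights $D=(D_r)$ write $(Dx)_j=\sum_rD_rx_{j+r}$.

**Lemma 1.** *Assume A2 and fix $A\ge1$. Let $D$ be random weights, depending on the data in any way, with $|D_r|\le\eta/v$ for all $r$ and $D_r=0$ for $|r|>Av$. Here $\eta$ and the integer $v$ are nonrandom. On any window, for $p\le L$,*

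$$E\|Dz\|_p^2\le C\eta^2(\tau_p^{-1}+\tau_v^{-1}),\qquad E|\langle z,Dz\rangle_p|\le C\eta(\tau_p^{-1}+\tau_v^{-1}),\qquad E\langle z,1\rangle_p^2\le C\tau_p^{-1}.$$

*Proof.* We first find a nonincreasing sequence $\theta$ such that

$$|Ez_kz_{k+r}|\le C\theta(r),\qquad \sum_{j=0}^{p-1}\theta(j)\le\frac{Cp}{\tau_p},\qquad \operatorname{Var}\sum_{k\in J}z_kz_{k+r}\le\frac{Cp^2}{\tau_p^2}\tag{5}$$

for all $r\ge0$ and all integer intervals $J\subset[1,L-r]$ with $|J|\le p$. We use throughout that $|i_k-i_{k'}|\ge|k-k'|$.

*SRD.* Take $\theta(0)=1$ and $\theta(j)=\alpha(j)^{\delta/(2+\delta)}$, which is summable. For functions $X,X'$ of a past and a future at distance $j$, the inequality of Davydov (1968) states that

$$|\operatorname{Cov}(X,X')|\le C\alpha(j)^{1-1/q-1/q'}(E|X|^q)^{1/q}(E|X'|^{q'})^{1/q'},\qquad 1/q+1/q'<1 .$$

If $X,X'$ are products of errors with at most four factors in total, this gives the bound $C\theta(j)$. The first two parts of (5) follow.

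Now consider $\operatorname{Cov}(z_kz_{k+r},z_{k+j}z_{k+j+r})$. For $j>r$ it is $O(\theta(j-r))$. For $0\le j\le r$ it is $O(\theta(j))$: separate the centered factor $z_k$ from the other three, and note that the product of the two means is $O(\theta(r))$. Summing over $j$ and $k$ bounds the variance by $Cp$.

*LRD.* Take $\theta(j)=(1+j)^{-\beta}$ with $\beta=\min(\gamma_1,3/4)$. The bound $|\psi_j|\le C(1+j)^{-(1+\beta)/2}$ gives the first part of (5). In each regime $\sum_{j<p}\theta(j)^2\le Cp/\tau_p^2$, so the second part follows by Cauchy–Schwarz.

Set $\psi_j=0$ for $j<0$. Then, in $L^2$,

$$\sum_{k\in J}z_kz_{k+r}=\sum_{\mu,\mu'}M_{\mu\mu'}a_\mu a_{\mu'},\qquad M_{\mu\mu'}=\sum_{k\in J}\psi_{i_k-\mu}\psi_{i_{k+r}-\mu'} .$$

The variables $a_\mu^2-Ea_\mu^2$ and $a_\mu a_{\mu'}$, $\mu<\mu'$, are orthogonal and have bounded variances. Hence the variance of the sum is at most

$$C\sum_{\mu,\mu'}M_{\mu\mu'}^2\le C\sum_{k,k'\in J}|Ez_kz_{k'}|\,|Ez_{k+r}z_{k'+r}|\le Cp\sum_{j<p}\theta(j)^2 .$$

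This completes (5).

To finish, put $S_{r,r'}=p^{-1}\sum_{j=1}^pz_{j+r}z_{j+r'}$. By (5), $E|S_{r,r'}|\le C\{\theta(|r-r'|)+\tau_p^{-1}\}$. Whatever the weights are,

$$\|Dz\|_p^2\le\frac{\eta^2}{v^2}\sum_{|r|,|r'|\le Av}|S_{r,r'}|,\qquad |\langle z,Dz\rangle_p|\le\frac\eta v\sum_{|r|\le Av}|S_{0,r}| .$$

Take expectations and use $\sum_{j\le2Av}\theta(j)\le Cv/\tau_v$. The last claim follows directly from the first two parts of (5). ∎

**Proof of Theorem 1.** Let $v=\lceil L\Lambda_L^{-1/5}\rceil$. Then $L^{4/5}\le v=o(L)$. By A3, $0\le W_r\le C/v$, and $W_r=0$ for $|r|>Av$ with $A$ fixed. Since $\ell=o(L^{2/5})$,

$$\ell^2=o(v),\qquad \tau_\ell^2\le\tau_{\ell^2}=o(\tau_v),\qquad \tau_\ell\,(v/L)^2\to0.\tag{6}$$

For the last relation, use $\tau_\ell\le\ell^{\gamma_1}$ when $\gamma_1<1$ and $\tau_\ell=\ell^{1/2}$ otherwise.

*Parts (a) and (b).* The Riemann sum $\bar\rho=\sum_rW_r$ equals $1+O(v^{-\nu})$. By symmetry, $\bar\rho/2\le\rho_j\le\bar\rho$. Call $j$ interior if $Av<j\le L-Av$. All but $O(v)$ indices are interior, and $\rho_j=\bar\rho$ at each of them. This proves the second half of (b).

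Write $\hat s-\rho f=g+Wz$, where $g_j=\sum_{k=1}^LW_{k-j}(f_k-f_j)$. Inside the window $|f_k-f_j|\le C|k-j|/L$, so $|g_j|\le Cv/L$. Also $f_k=s((u+kd)/n)+O(1/n)$, with $d/n\le1/L$ and $1/n\le(v/L)^2$. At interior points the linear Taylor term cancels by symmetry, leaving $|g_j|\le C(v/L)^2$. Together with Lemma 1 for $p=L$, and (6), this gives

$$\frac1L\sum_{j=1}^L(|g_j|+g_j^2)\le C(v/L)^2=o(\tau_\ell^{-1}),\qquad \|Wz\|_L=O_p(\tau_v^{-1/2})=o_p(\tau_\ell^{-1}).$$

Since $\rho f$ is bounded, it follows that

$$\frac1L\sum_{j=1}^L|\hat s_j^2-\rho_j^2f_j^2|=o_p(\tau_\ell^{-1}).$$

This proves the first half of (b). Dividing the $j$th term by $\rho_j^2\ge1/9$ proves (a).

*Part (c).* We split the weights into a slowly varying part and a small part:

$$\bar W_r=\ell^{-2}\sum_{i=0}^{\ell^2-1}W_{r+i},\qquad D=W-\bar W .$$

Both vanish for $|r|>(A+1)v$. Moreover,

$$|\bar W_{r+1}-\bar W_r|\le\frac C{\ell^2v},\qquad |D_r|\le\frac\eta v,\qquad \eta=C(\ell^2/v)^\nu\to0 .$$

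The residuals are $y-\hat s=(z-Dz)+R$, where $R=f-Wf-\bar Wz$. Lemma 1 with $p=\ell$ gives

$$|\operatorname{var}_\ell(z-Dz)-\operatorname{var}_\ell(z)|\le2|\langle z,Dz\rangle_\ell|+2|\langle z,1\rangle_\ell|\,\|Dz\|_\ell+\|Dz\|_\ell^2=O_p(\eta/\tau_\ell).$$

The sequence $R$ is nearly constant on $\{1,\dots,\ell\}$. Indeed, for $1\le j<\ell$,

$$|R_{j+1}-R_j|\le\frac CL+\frac Cv\sum_{k\in\mathbb Z}|f_{k+1}-f_k|+\frac C{\ell^2v}\sum_{|r|\le(A+2)v}|z_{j+r}| .$$

The total variation of $f$, including its two end jumps, is bounded. So the right side has expectation $O(\ell^{-2})$, and

$$\operatorname{var}_\ell(R)^{1/2}\le\sum_{j=1}^{\ell-1}|R_{j+1}-R_j|=O_p(1/\ell)=o_p(\tau_\ell^{-1}).$$

Finally, $\operatorname{var}_\ell^{1/2}$ is a seminorm and $\operatorname{var}_\ell(z-Dz)=O_p(1)$. Adding $R$ therefore changes the sample variance by $o_p(\tau_\ell^{-1})$. ∎

The next lemma is the device of Hoeffding (1952).

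**Lemma 2.** *Let $T_t=T_{n,t}$ be functions of the data, and let $K\to\infty$. Suppose that $(T_{I_1},T_{I_2})$ converges in law to two independent variables with distribution function $F$. Then $F_n(x)=K^{-1}\sum_i\mathbb I\{T_{I_i}\le x\}$ tends to $F(x)$ in probability at each continuity point of $F$. If $F$ is continuous, then $\sup_x|F_n(x)-F(x)|\to0$ in probability.*

*Proof.* The draws are exchangeable. Hence $EF_n(x)\to F(x)$ and

$$EF_n(x)^2=\Pr(T_{I_1}\le x,\ T_{I_2}\le x)+O(1/K)\to F(x)^2 .$$

For uniformity, use monotonicity and finitely many points between which $F$ increases by an arbitrarily small amount. ∎

**Proof of Theorem 2.** By Theorem 1, (1) and (3),

$$\hat U_{b,I_i}/\hat V_{b_1,I_i}=s^2(I_i/n)/\sigma^2+o_p(1),\qquad i=1,2.$$

The pair $(I_1/n,I_2/n)$ converges in law to two independent uniform variables. Lemma 2 now gives the first assertion.

Let $F_n$ be the empirical distribution function of these ratios, and $F$ that of $s^2(\xi)/\sigma^2$. Then $\mathbb Q_n(x)=F_n(\zeta_n)$ with probability tending to one, where

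$$\zeta_n=10^{x/(10\tau_{b_1})}\,\hat U_n/\hat V_m\xrightarrow{p}\zeta=P_s/\sigma^2 .$$

For continuity points $\zeta'<\zeta<\zeta''$ of $F$ we obtain $F(\zeta')-o_p(1)\le\mathbb Q_n(x)\le F(\zeta'')+o_p(1)$. Since $F(\zeta-)=\pi_-$ and $F(\zeta)=1-\pi_+$, this proves (4).

If $s$ is not constant, then $\pi_->0$. Every distribution function is smaller than $\pi_-/2$ far enough to the left, so none can be the limit of $\mathbb Q_n$. ∎

**Proof of Theorem 3.** On the whole sample, Theorem 1 and (3) give $\tilde U_n=P_s+o_p(\tau_m^{-1})$ and $\hat V_m=\operatorname{var}_m(\varepsilon)+o_p(\tau_m^{-1})$. Expanding the logarithm and using (1),

$$\tau_m(\widetilde{SNR}-SNR)=-\kappa\,\tau_m\{\operatorname{var}_m(\varepsilon)-\sigma^2\}+o_p(1)\Rightarrow-\kappa Z .$$

Put $Z_t=\tau_{b_1}\{\operatorname{var}_{b_1}(\varepsilon_t,\varepsilon_{t+1},\dots)-\sigma^2\}$. The same expansion applies to $\tilde U_b$ and $\hat V_{b_1,I_i}$. Since $\tau_{b_1}/\tau_m\to0$, it yields

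$$\tau_{b_1}(\widetilde{SNR}_{I_i}-\widetilde{SNR})=-\kappa Z_{I_i}+o_p(1),\qquad i=1,2 .$$

By Lemma 2, it remains to show that $(Z_{I_1},Z_{I_2})$ converges in law to two independent copies of $Z$.

All $Z_t$ have the same law, which converges by (1). Also $\Pr(|I_1-I_2|\le2b)\le4b/(n-b)\to0$. So it suffices to prove that, for fixed real $\lambda,\lambda'$,

$$\sup_{|t-t'|>2b}\big|Ee^{\mathrm i\lambda Z_t+\mathrm i\lambda'Z_{t'}}-Ee^{\mathrm i\lambda Z_t}\,Ee^{\mathrm i\lambda'Z_{t'}}\big|\to0.\tag{7}$$

Under SRD the supremum is at most $C\alpha(b)$, by the mixing inequality for bounded variables.

Under LRD, define $Z'_t$ like $Z_t$ but from $\varepsilon'_i=\sum_{j<b}\psi_ja_{i-j}$. Then $Z'_t$ and $Z'_{t'}$ are independent when $|t-t'|>2b$. We have $E(\varepsilon_i-\varepsilon'_i)^2\le Cb^{-\gamma_1}$ and

$$|\operatorname{var}_p(x)-\operatorname{var}_p(x')|\le\|x-x'\|_p(\|x\|_p+\|x'\|_p).$$

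By Cauchy–Schwarz,

$$E|Z_t-Z'_t|\le C\tau_{b_1}b^{-\gamma_1/2}\le C(b_1/\sqrt b)^{\gamma_1}\to0 .$$

Replacing $Z_t,Z_{t'}$ by $Z'_t,Z'_{t'}$ thus changes the difference in (7) by $o(1)$, uniformly, and makes it zero. ∎

**Proof of Corollary 1.** The preceding proof uses the numerators only through the fact that they equal $P_s+o_p(\tau_\ell^{-1})$, with $\ell=m$ or $\ell=b_1$. Under SRD with $\nu\ge1/4$, the last error term in Theorem 1(b) is $O(L^{-1/5})=o(\tau_\ell^{-1})$. So $\hat U_n$ and $\hat U_b$ have this property. If $s$ is constant, then $\|f\|_b^2=P_s$ on every block, and $\hat U_{b,I_i}$ has it too. Theorem 2 gives the converse. ∎

**Proof of Remark 3.** Use the notation of the proof of Theorem 1 with $L=n$. For a small $c>0$ and all $j\le cv$,

$$\rho_j\le\bar\rho/2+Cj/v\le3\bar\rho/4,\qquad f_j^2\ge s^2(0)/2 .$$

At the other indices $\rho_j\le\bar\rho=1+O(1/v)$, and $1/v=o(v/n)$. By (3), $\|\rho f\|_n^2\le P_s-c'v/n$ for some $c'>0$.

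Now $\tau_mv/n$ has order $n^{2\gamma_1/15}$, so Theorem 1(b) gives $\tau_m(\hat U_n-P_s)\to-\infty$ in probability. Since $\ln x\le x-1$, the same holds for $\tau_m\operatorname{dB}(\hat U_n/P_s)$. On the other hand, $\tau_m\operatorname{dB}(\hat V_m/\sigma^2)=O_p(1)$ by Theorem 1(c) and (1). ∎

**Proof of (1) for $\gamma_1=1$.** We use the standard truncation argument, as in Horváth and Kokoszka (2008, Proposition 5.1). The autocovariances are $O(j^{-3/4})$, so $\sqrt p\,\langle\varepsilon,1\rangle_p^2\to0$ in mean.

For fixed $N$ let $\varepsilon'_i=\sum_{j<N}\psi_ja_{i-j}$. The squares of these variables are stationary and $N$-dependent with finite variance, so they obey the central limit theorem. The discarded coefficients are at most $CN^{-1/8}(1+j)^{-7/8}$ in absolute value. The quadratic form computation in Lemma 1, applied to $(\varepsilon_i-\varepsilon'_i)(\varepsilon_i+\varepsilon'_i)$, therefore gives

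$$\operatorname{Var}\Big(p^{-1/2}\sum_{i=1}^p\{\varepsilon_i^2-(\varepsilon'_i)^2\}\Big)\le CN^{-1/4}$$

for all $p$. Hence the standard deviations of the truncated limits converge as $N\to\infty$, and the truncation error vanishes in $L^2$ uniformly in $p$. This proves (1). ∎
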